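# A Rényi Entropy Description of Feasible Singular Values under Tensor Powers and Catalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of different matricizations of one tensor cannot be chosen independently. For tree formats, deciding which tuples are feasible amounts to the one-body quantum marginal problem, whose known solution is a list of Schubert calculus inequalities that grows rapidly with the ranks.

We give a closed-form answer, up to the case of equality, for high Kronecker powers of finite tuples of singular values. It consists of one family of inequalities between Rényi entropies of different orders, and this family does not depend on the ranks. If one inequality fails, no power is feasible. If all hold with a positive margin, every sufficiently high power is realized exactly by a real tensor. This applies to any number of modes and to every tree format, with the mode sizes raised to the same power. For three or more prescribed modes, no open subset of the inequalities can be omitted.

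For the tensor train format we deduce a single-copy statement. If the Rényi entropies of neighboring tuples differ, uniformly in the order, by less than the logarithm of the mode size between them, then the tuples become feasible after multiplication by one common finite catalyst. Only the two outer modes have to be enlarged.

## 1 Introduction

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. Throughout, singular values are squared and normalized, and zeros are omitted. A *spectrum* is thus a finite, weakly decreasing tuple of positive numbers with sum $1$. For a tensor $A$, let $A^{(\mu)}$ be the matricization whose rows are indexed by mode $\mu$, and let $G_\mu(A)=A^{(\mu)}(A^{(\mu)})^H$.

**Definition 1.1** (Feasibility). Let $\lambda=(\lambda^{(1)},\dots,\lambda^{(d)})$ be spectra of lengths $r_1,\dots,r_d$, and put $\Lambda_\mu=\operatorname{diag}(\lambda^{(\mu)})$. We call $\lambda$ *feasible for* $m\in\mathbb N$ if some $A\in\mathbb K^{r_1\times\dots\times r_d\times m}$ satisfies $G_\mu(A)=\Lambda_\mu$ for $\mu=1,\dots,d$. The least such $m$ is denoted by $m(\lambda)$.

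Up to unitary changes of bases, this prescribes the singular values of the first $d$ modes and leaves the last mode free. The case $m=1$ is the Tucker feasibility problem of Hackbusch and Uschmajew [9]. The case $d=2$ is the feasibility of pairs, to which Krämer [13] reduced the tensor train (TT) format and which he described by honeycombs.

For spectra $x,y$, let $x\otimes y$ be the sorted tuple of all products $x_ky_l$. Powers $\lambda^{\otimes N}$ are taken in each component. We ask when $\lambda^{\otimes N}$ is feasible for $m^N$. The realizing tensor need not be a Kronecker power itself, but it must reproduce every singular value exactly.

### 1.1 The quantum marginal problem

Over $\mathbb C$, feasibility for $m$ means that the $\lambda^{(\mu)}$ are the marginal spectra of a $d$-party quantum state of rank at most $m$.

*Fixed ranks.* Klyachko [12] and Daftuar and Hayden [5] described feasible sets by linear inequalities from Schubert calculus; see also [18]. For three modes, minimal lists have been computed up to size $7\times7\times7$, where there are 64 792 classes of inequalities [2, 15]. Morelli [15] gives necessary inequalities for all sizes, which are incomplete from size $5$ on.

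*Uniform spectra.* Let $u_r=(1/r,\dots,1/r)$. Bryan, Reichstein and Van Raamsdonk [1] determined when $(u_{r_1},\dots,u_{r_d})$ is feasible for $m=1$ over $\mathbb C$. Powers of uniform spectra are uniform, so this also answers our question for such tuples.

*Entropy inequalities.* The Rényi entropy of order $\alpha$ is
$$H_\alpha(x)=\frac1{1-\alpha}\log\sum_k x_k^\alpha,$$
extended to $\alpha\in\{0,1,\infty\}$ by continuity. Van Dam and Hayden [6, Lemma 4.3] showed that a pair $(x,y)$ which is feasible for $m$ satisfies $|H_\alpha(x)-H_\alpha(y)|\le\log m$. Subadditivity fails for a single order other than $0$ and $1$ (cf. [14]), but Dupuis [8] found chain rules that link three different orders.

### 1.2 Overview of results

Let $d\ge2$. We parametrize orders by $s=\alpha/(1-\alpha)$, so that $0<\alpha<1$ corresponds to $s>0$ and $1<\alpha<\infty$ to $s<-1$. Write $H_\nu[s]:=H_\alpha(\lambda^{(\nu)})$.

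**Definition 1.2** (Entropy defect). A pair $(\mu,s)$ with $s\in\mathbb R^d$ is *admissible* if $s_\mu=\sum_{\nu\ne\mu}s_\nu$ and one of the following holds:

- *first kind:* all $s_\nu$ are positive;
- *second kind:* $s_\mu<-1$ and $s_\rho<-1$ for one further index $\rho$, and all remaining $s_\nu$ are positive.

The *entropy defect* of $\lambda$ is
$$\Delta(\lambda):=\sup_{(\mu,s)\text{ admissible}}\Big(H_\mu[s_\mu]-\sum_{\nu\ne\mu}H_\nu[s_\nu]\Big).$$

**Theorem 1.3** (Feasibility of powers). *Let $\lambda$ be a tuple of $d\ge2$ spectra and let $m\in\mathbb N$.*

1. *If $\Delta(\lambda)>\log m$, there is no $N$ for which $\lambda^{\otimes N}$ is feasible for $m^N$, even over $\mathbb C$.*
2. *If $\Delta(\lambda)<\log m$, then $\lambda^{\otimes N}$ is feasible for $m^N$ over $\mathbb R$ for all sufficiently large $N$.*

*Moreover, over either field,*
$$\lim_{N\to\infty}\frac1N\log m(\lambda^{\otimes N})=\max\{\Delta(\lambda),0\}.$$

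For three spectra $x,y,z$ and $m=1$, the condition $\Delta\le0$ reads
$$H_\alpha(x)\le H_\beta(y)+H_\gamma(z)\quad\text{whenever}\quad \frac{\alpha}{1-\alpha}=\frac{\beta}{1-\beta}+\frac{\gamma}{1-\gamma},\quad(1-\alpha)(1-\beta)(1-\gamma)>0,\tag{1.1}$$
together with the permutations of $x,y,z$. Proposition 4.3 shows that the family is irredundant for $d\ge3$. Corollary 2.2 transfers Theorem 1.3 to all tree formats.

For pairs, $\Delta(x,y)=\sup_\alpha|H_\alpha(x)-H_\alpha(y)|$. Here the powers can be traded for a catalyst.

**Theorem 1.4** (Catalytic feasibility of pairs). *If $\Delta(x,y)<\log m$, there is a spectrum $\omega$ such that $(x\otimes\omega,y\otimes\omega)$ is feasible for $m$ over $\mathbb R$. If $\Delta(x,y)>\log m$, there is none, even over $\mathbb C$.*

Unless $e^{\Delta}$ is an integer, the least mode size attainable with a catalyst is therefore exactly $\lceil e^{\Delta}\rceil$.

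Physically, $(x,y)$ is feasible for $m$ if sending an $m$-dimensional system turns a bipartite pure state with Schmidt spectrum $x$ into one with Schmidt spectrum $y$, with no error and nothing discarded. For this task, the two theorems show that the bound of van Dam and Hayden is the exact asymptotic cost, and the catalytic cost up to rounding.

Neither theorem decides the case $\Delta=\log m$.

### 1.3 Other related results

The new content lies in the sufficiency statements. Necessity is due to [6] for $d=2$, and (1.1) follows from [8] for orders above $1/2$.

Rényi entropies are known to govern majorization under catalysis [17] and in large samples [10, 16], and these results served as our model. Majorization is described by explicit partial sum inequalities, and no comparable description of feasibility is available. We use instead a sufficient condition in terms of a transportation problem (Theorem 3.2).

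Coudron and Harrow [3] estimate the communication cost of *approximate* bipartite state conversion. Viesti and Streltsov [19] control Horn's inequalities for tensor powers in a problem about classical communication.

Two ingredients adapt known ideas. Lemma 3.3 studies the squared norm of a moment map, as in Kirwan [11], and its dimension count is a relative of the trace condition in [18]. The catalyst in Section 5 modifies the direct sum construction of Duan, Feng, Li and Ying [7].

### 1.4 Organization of the article

Section 2 reduces tree formats to Definition 1.1. Section 3 constructs tensors from couplings of the spectra. Section 4 analyzes couplings of powers and proves Theorem 1.3. Section 5 treats catalysis.

## 2 Reduction to vertex-wise problems

Consider a finite tree with at least one edge, a size $n_v\in\mathbb N$ at each vertex and a spectrum $\lambda^{(e)}$ on each edge. Each edge splits the vertices into two sets and so defines a matricization of tensors in $\bigotimes_v\mathbb K^{n_v}$. We call $(\lambda^{(e)})_e$ *feasible for* $(n_v)_v$ if one tensor has all these spectra.

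A path gives the TT format, and a star with size $1$ at its center gives the Tucker format. A binary tree with size $1$ at its inner vertices gives the hierarchical Tucker format.

Let $\lambda_v$ be the tuple of spectra on the edges at $v$. The next lemma is proved for paths in [13], where the extension to trees is also indicated.

**Lemma 2.1** (Decoupling). *The family $(\lambda^{(e)})_e$ is feasible for $(n_v)_v$ if and only if each $\lambda_v$ is feasible for $n_v$.*

*Proof.* Given a realizing tensor and a vertex $v$, merge the modes of each branch at $v$ and expand each merged mode in its singular vectors. This gives a tensor as in Definition 1.1.

Conversely, take such a tensor $A_v$ for each $v$. Contract them along the tree, inserting $\Lambda_e^{-1/2}$ on each edge $e$. For $e\ni v$, regard $A_v$ as a matrix whose columns are indexed by the mode $e$. Then $A_v\Lambda_e^{-1/2}$ has orthonormal columns. By induction from the leaves, the contraction of everything on one side of $e$ equals $U\Lambda_e^{1/2}$, where $U$ has orthonormal columns. The matricization along $e$ therefore has the form $U\Lambda_e^{1/2}\widetilde U^T$, which is a singular value decomposition. ∎

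At a leaf, feasibility just says that the length of the spectrum is at most $n_v$. Applying Theorem 1.3 at the other vertices gives the following.

**Corollary 2.2** (Powers in tree formats). *Suppose that at each leaf $v$ the spectrum has length at most $n_v$. If $\Delta(\lambda_v)<\log n_v$ at every inner vertex, then $((\lambda^{(e)})^{\otimes N})_e$ is feasible for $(n_v^N)_v$ over $\mathbb R$ for all large $N$. If $\Delta(\lambda_v)>\log n_v$ at some inner vertex, it is feasible for no $N$.*

## 3 Feasibility and couplings

Let $I=\prod_{\mu}\{1,\dots,r_\mu\}$. When a mode $\mu$ is singled out, we write $i\in I$ as $(k,\ell)$, where $k=i_\mu$ and $\ell$ collects the other indices. For real $t$, let $t_\pm=\max\{\pm t,0\}$.

**Definition 3.1** (Load). A *coupling* of $\lambda$ is a probability distribution $p$ on $I$ with marginals $\lambda^{(1)},\dots,\lambda^{(d)}$. Its *load* is
$$\max_\mu\max_\ell\sum_k\frac{p(k,\ell)}{\lambda^{(\mu)}_k}.$$
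The least load of a coupling is denoted by $\kappa(\lambda)$.

On $\mathbb R^{r_1\times\dots\times r_d\times m}$ define
$$F(A)=\sum_{\mu=1}^d\|G_\mu(A)-\Lambda_\mu\|_F^2.$$
Since $\operatorname{tr}G_\mu(A)=\|A\|_F^2$, this function attains its minimum.

**Theorem 3.2** (Couplings and tensors).

1. *If $\lambda$ is feasible for $m$ over $\mathbb C$, then $\kappa(\lambda)\le m$.*
2. *If $2\cdot5^d\,\kappa(\lambda)\le m$, then $F$ vanishes at each of its local minimizers. In particular, $\lambda$ is feasible for $m$ over $\mathbb R$.*

Part 2 realizes $\lambda$ exactly, with a constant that does not depend on the ranks. This is why the constant disappears under powers.

*Proof of part 1.* Let $A$ be as in Definition 1.1. The rows of $\Lambda_\mu^{-1/2}A^{(\mu)}$ are orthonormal, so its columns have norm at most $1$. Hence $p(i)=\sum_{j=1}^m|A(i,j)|^2$ is a coupling of load at most $m$. ∎

The rest of this section proves part 2.

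### 3.1 Local minimizers

**Lemma 3.3** (Residuals of a local minimizer). *Let $A$ be a local minimizer of $F$. There are vectors $a^{(\mu)}\in\mathbb R^{r_\mu}$ with*
$$\sum_\mu\langle a^{(\mu)},\lambda^{(\mu)}\rangle=-F(A)\tag{3.1}$$
*such that $h(i):=\sum_\mu a^{(\mu)}_{i_\mu}$ satisfies, for all integers $0\le b_\mu\le r_\mu$,*
$$m\sum_{i\le b}h(i)_-\ \le\ \sum_\mu\ \sum_{l<k\le b_\mu}\big(a^{(\mu)}_l-a^{(\mu)}_k\big)_+.\tag{3.2}$$
*Here $i\le b$ is meant entrywise.*

*Proof.* Put $R_\mu=G_\mu(A)-\Lambda_\mu$. Rotating mode $\mu$ conjugates $G_\mu(A)$ and fixes the other Gram matrices. Stationarity gives $\langle R_\mu,[Y,G_\mu(A)]\rangle=0$ for all skew-symmetric $Y$. Thus $R_\mu$ commutes with $G_\mu(A)$, and hence with $\Lambda_\mu$.

Orthogonal maps commuting with the $\Lambda_\mu$ preserve $F$. We may therefore assume that $R_\mu=\operatorname{diag}(a^{(\mu)})$, with $a^{(\mu)}$ weakly decreasing along each run of equal entries of $\lambda^{(\mu)}$.

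For every tensor $Z$ we have
$$\sum_\mu\langle R_\mu,G_\mu(Z)\rangle=\sum_{i,j}h(i)Z(i,j)^2.\tag{3.3}$$
The gradient of $F$ at $A$ has entries $4h(i)A(i,j)$, so $A$ is supported where $h=0$. Taking $Z=A$ in (3.3) and using $\Lambda_\mu=G_\mu(A)-R_\mu$ gives (3.1).

Now fix $t>0$. Let $Z$ be supported on the entries $(i,j)$ with $i\le b$ and $h(i)=-t$, and put $C_\mu=Z^{(\mu)}(A^{(\mu)})^T$. By the supports of $Z$ and $A$, the entry $(C_\mu)_{kl}$ can be nonzero only if $k\le b_\mu$ and $a_l^{(\mu)}-a_k^{(\mu)}=t$. We claim that $Z=0$ if all such entries with $l<k$ vanish.

In that case, each nonzero entry of $C_\mu$ has $k<l$ and $a^{(\mu)}_k<a^{(\mu)}_l$. By our ordering, it then has $\lambda^{(\mu)}_k>\lambda^{(\mu)}_l$. Hence there is a skew-symmetric $Y_\mu$ with the same support as $E_\mu:=C_\mu+C_\mu^T$ such that $[Y_\mu,\Lambda_\mu]=E_\mu$. It satisfies
$$\langle R_\mu,[Y_\mu,E_\mu]\rangle=2\sum_{k<l}(Y_\mu)_{kl}^2\big(a_l^{(\mu)}-a_k^{(\mu)}\big)\big(\lambda_k^{(\mu)}-\lambda_l^{(\mu)}\big)\ge0.$$
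Obtain $A_\varepsilon$ from $A+\varepsilon Z$ by applying $e^{-\varepsilon Y_\mu}$ in each mode $\mu$. Then
$$\begin{aligned}F(A_\varepsilon)&=\sum_\mu\big\|G_\mu(A+\varepsilon Z)-e^{\varepsilon Y_\mu}\Lambda_\mu e^{-\varepsilon Y_\mu}\big\|_F^2\\&=\sum_\mu\big\|R_\mu+\varepsilon^2\big(G_\mu(Z)-\tfrac12[Y_\mu,E_\mu]\big)\big\|_F^2+O(\varepsilon^3)\\&\le F(A)-2t\varepsilon^2\|Z\|_F^2+O(\varepsilon^3),\end{aligned}$$
where the last step uses (3.3). Local minimality forces $Z=0$, as claimed.

Comparing the numbers of unknowns and of linear conditions gives
$$m\,\#\{i\le b: h(i)=-t\}\le\sum_\mu\#\{(l,k): l<k\le b_\mu,\ a^{(\mu)}_l-a^{(\mu)}_k=t\}.$$
Multiplying by $t$ and summing over the finitely many relevant $t>0$ yields (3.2). ∎

### 3.2 Smoothing a spectrum

Inequality (3.2) weights all entries of a box equally, whereas a coupling may be concentrated on few of them. The next lemma allows us to spread a coupling without changing its marginals.

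**Lemma 3.4** (Smoothing). *For every spectrum $x$ there are a weakly decreasing positive vector $w$ and a symmetric nonnegative matrix $J$ such that, for all $k,l$,*
$$\sum_lJ_{kl}=x_k,\qquad J_{kl}\le w_k\le\frac{2x_k}k,\qquad\sum_{l\ge k}w_l\le2x_k,\qquad\sum_l\frac{J_{kl}}{x_l}\le\frac72.$$

*Proof.* For an index $n$ put
$$\varphi(n)=\min\big\{\lfloor n/2\rfloor,\ \#\{k:x_k>2x_n\}\big\},\qquad B(n)=\{\varphi(n)+1,\dots,n\}.$$
For $0<t<x_1$, let $n_0=\#\{k:x_k>t\}$, and set $n_{j+1}=\varphi(n_j)$ until $0$ is reached. The blocks $B(n_j)$ partition $\{1,\dots,n_0\}$, and $x_{n_j}>2^jt$. For $t<x_k$, let $B_t(k)$ be the block containing $k$. Define
$$w_k=\int_0^{x_k}\frac{dt}{|B_t(k)|},\qquad J_{kl}=\int_0^{x_k}\frac{\mathbf 1[l\in B_t(k)]}{|B_t(k)|}\,dt.$$
Then $J$ is symmetric, has row sums $x_k$ and satisfies $J_{kl}\le w_k$.

Since $|B(n)|\ge n/2\ge\varphi(n)$, the block sizes increase weakly from left to right, and $|B_t(k)|\ge k/2$. So $w$ is weakly decreasing and $w_k\le2x_k/k$.

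The sum $\sum_{l\ge k}w_l$ is at most the integral over $t$ of the number of $j$ with $n_j\ge k$. Each such $j$ satisfies $t<2^{-j}x_k$. The integral is therefore at most $\sum_{j\ge0}2^{-j}x_k=2x_k$.

In the last sum of the lemma, the indices with $x_l\ge x_k/2$ contribute at most $2$. Suppose that $x_l<x_k/2$ and that $k,l$ lie in a common block $B(n)$. Then $x_k>2x_n$ and $k>\varphi(n)$, which forces $\varphi(n)=\lfloor n/2\rfloor$. Thus $k<l\le n<2k$. As $J_{kl}/x_l\le w_l/x_l\le2/l$, these indices contribute at most $2\log2<3/2$. ∎

### 3.3 From couplings to tensors

*Proof of Theorem 3.2, part 2.* Let $A$ be a local minimizer, and take $a^{(\mu)}$ and $h$ from Lemma 3.3. Take $w^{(\mu)}$ and $J^{(\mu)}$ from Lemma 3.4, applied to $\lambda^{(\mu)}$. Put
$$W(i)=\min_\mu w^{(\mu)}_{i_\mu},\qquad V=\sum_\mu\sum_{l<k}w_k^{(\mu)}\big(a_l^{(\mu)}-a_k^{(\mu)}\big)_+.$$
Apply (3.2) with $b_\mu=\#\{k:w_k^{(\mu)}>\tau\}$ and integrate over $\tau>0$. This gives
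$$m\sum_iW(i)\,h(i)_-\le V.\tag{3.4}$$

Fix a mode, drop its superscript and write $x=\lambda^{(\mu)}$, regarded as a row vector. The matrix $S_{lk}=J_{lk}/x_l$ is row-stochastic, satisfies $xS=x$ and has column sums at most $7/2$.

Define a second row-stochastic matrix $T$ by
$$T_{lk}=\frac{w_k}{5x_l}\quad\text{if } l<k\text{ and }a_l>a_k,$$
with all other off-diagonal entries zero. This is possible because the off-diagonal row sums are at most $2/5$. The column sums of $T$ are at most $1+kw_k/(5x_k)\le7/5$.

The row-stochastic matrix $M=ST$ therefore satisfies
$$\sum_jM_{jk}\le5,\qquad x_jM_{jk}\le J_{jk}+\frac{w_k}5\sum_l\frac{J_{jl}}{x_l}\le2w_k.\tag{3.5}$$
Since $xM=xT$, it also satisfies
$$\langle a,xM\rangle=\langle a,x\rangle-\frac15\sum_{l<k}w_k(a_l-a_k)_+.\tag{3.6}$$

Let $p$ be a coupling of load $\kappa=\kappa(\lambda)$, and define the distribution
$$q(i)=\sum_{j\in I}p(j)\prod_\nu M^{(\nu)}_{j_\nu i_\nu}.$$
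For any $\mu$, estimate the factor $M^{(\mu)}$ by the second bound in (3.5) and sum over $j_\mu$ using the load. Then sum over the other indices using the first bound. This gives $q(i)\le2\cdot5^{d-1}\kappa\,w^{(\mu)}_{i_\mu}$ for every $\mu$, and hence $q\le\frac m5W$.

The marginals of $q$ are $\lambda^{(\mu)}M^{(\mu)}$. By (3.1), (3.6) and (3.4),
$$-F(A)-\frac V5=\sum_iq(i)h(i)\ \ge\ -\frac m5\sum_iW(i)h(i)_-\ \ge\ -\frac V5.$$
Thus $F(A)=0$. ∎

## 4 Feasibility of powers

For a distribution $P$ on $\{1,\dots,r_\nu\}$, let $H(P)$ be its Shannon entropy, and put
$$D_\nu(P)=\sum_kP_k\log\frac{P_k}{\lambda^{(\nu)}_k},\qquad X_\nu(P)=H(P)+D_\nu(P)=-\sum_kP_k\log\lambda_k^{(\nu)}.$$
The Gibbs variational principle states that $\log\sum_k(\lambda^{(\nu)}_k)^\alpha=\max_P\big(H(P)-\alpha X_\nu(P)\big)$. Dividing by $1-\alpha$ gives
$$H_\nu[s]=\begin{cases}\max_P\big(H(P)-sD_\nu(P)\big),&s>0,\\[2pt] \min_P\big(H(P)-sD_\nu(P)\big),&s<-1.\end{cases}\tag{4.1}$$

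### 4.1 Necessary inequalities

**Lemma 4.1** (Defect and load). *Every tuple of $d\ge2$ spectra satisfies $\Delta(\lambda)\le\log\kappa(\lambda)$.*

*Proof.* Let $p$ be a coupling of load $\kappa$, and let $(\mu,s)$ be admissible. For the first kind put $\rho=\mu$. For the second kind take $\rho$ from Definition 1.2.

Let $P$ attain $H_\rho[s_\rho]$ in (4.1), and put $t=D_\rho(P)$. The distribution $Q(i)=p(i)P_{i_\rho}/\lambda^{(\rho)}_{i_\rho}$ has relative entropy $t$ with respect to $p$. Its marginals satisfy $Q_\rho=P$ and, by monotonicity of relative entropy, $D_\nu(Q_\nu)\le t$.

Let $Q'$ be the joint distribution under $Q$ of all indices except $i_\mu$. By Jensen's inequality,
$$X_\mu(Q_\mu)-t-H(Q')=\sum_{Q(k,\ell)>0}Q(k,\ell)\log\frac{p(k,\ell)\,Q'(\ell)}{\lambda^{(\mu)}_k\,Q(k,\ell)}\le\log\kappa.$$
Subadditivity of Shannon entropy yields
$$X_\mu(Q_\mu)-t\le\log\kappa+\sum_{\nu\ne\mu}H(Q_\nu).\tag{4.2}$$

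For $\nu\ne\mu$ we have $H(Q_\nu)\le H_\nu[s_\nu]+s_\nu t$. This follows from (4.1) if $s_\nu>0$, and it is an equality if $\nu=\rho$.

The left side of (4.2) is at least $H_\mu[s_\mu]+s_\mu t$. For the first kind this is an equality. For the second kind, (4.1) and $1+s_\mu<0$ give
$$X_\mu(Q_\mu)\ge H_\mu[s_\mu]+(1+s_\mu)D_\mu(Q_\mu)\ge H_\mu[s_\mu]+(1+s_\mu)t.$$
Insert these bounds in (4.2). The terms in $t$ cancel because $s_\mu=\sum_{\nu\ne\mu}s_\nu$. ∎

### 4.2 Sufficiency

We will build a coupling of $\lambda^{\otimes N}$ from products of type classes. An improbable class in one mode needs partner classes in the other modes that have more mass and overload no direction. For $\mathbf P=(P_1,\dots,P_d)$, the relevant exponents are
$$e_\mu(\mathbf P;t)=X_\mu(P_\mu)-t-\sum_{\nu\ne\mu}H(P_\nu).$$

**Lemma 4.2** (Partners). *Let $\xi>\Delta(\lambda)$. There is $\delta>0$ such that the following hold with $\zeta=\max\{\xi,-\delta/2\}$.*

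1. *If $D_\nu(P_\nu)\le\delta$ for all $\nu$, then $e_\mu(\mathbf P;0)\le\zeta$ for all $\mu$.*
2. *If $t:=D_\rho(P_\rho)>\delta$ for some mode $\rho$ and distribution $P_\rho$, there are $P_\nu$, $\nu\ne\rho$, with $D_\nu(P_\nu)\le t-\delta$ such that $e_\mu(\mathbf P;t)\le\zeta$ for all $\mu$.*

*Proof.* Write $\Delta=\Delta(\lambda)$. Letting all $s_\nu\to\infty$ in Definition 1.2 shows that $e_\mu(\lambda;0)\le\Delta$. By continuity, part 1 holds for all small $\delta$.

For part 2, put
$$f_\nu(t)=\max_{D_\nu(P)\le t}H(P),\qquad g_\nu(t)=\min_{D_\nu(P)\le t}X_\nu(P).$$
These functions are concave and convex, respectively, and constant for large $t$. They are continuous at $0$, since the constraint set shrinks to $\{\lambda^{(\nu)}\}$. Hence they are uniformly continuous on $[0,\infty)$.

For $t>0$, the point $P=\lambda^{(\nu)}$ is strictly feasible in both convex programs. Lagrange duality and (4.1) give
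$$f_\nu(t)=\inf_{s>0}\big(H_\nu[s]+st\big),\qquad g_\nu(t)-t=\sup_{s<-1}\big(H_\nu[s]+st\big).\tag{4.3}$$
For $t=D_\rho(P_\rho)>0$ we claim that
$$H(P_\rho)\le\Delta+\sum_{\nu\ne\rho}f_\nu(t),\tag{4.4}$$
$$g_\mu(t)-t\le\Delta+H(P_\rho)+\sum_{\nu\ne\mu,\rho}f_\nu(t)\qquad(\mu\ne\rho).\tag{4.5}$$

For (4.4), choose any $s_\nu>0$ for $\nu\ne\rho$, and let $s_\rho$ be their sum. Then $(\rho,s)$ is admissible of the first kind, so
$$H(P_\rho)\le H_\rho[s_\rho]+s_\rho t\le\Delta+\sum_{\nu\ne\rho}\big(H_\nu[s_\nu]+s_\nu t\big).$$
For (4.5), choose any $s_\mu<-1$ and any $s_\nu>0$ for $\nu\ne\mu,\rho$, and put $s_\rho=s_\mu-\sum_{\nu\ne\mu,\rho}s_\nu$. Then $(\mu,s)$ is admissible of the second kind, and $H_\rho[s_\rho]+s_\rho t\le H(P_\rho)$ by (4.1). Therefore
$$H_\mu[s_\mu]+s_\mu t\le\Delta+H(P_\rho)+\sum_{\nu\ne\mu,\rho}\big(H_\nu[s_\nu]+s_\nu t\big).$$
Both claims now follow from (4.3).

By uniform continuity, we can fix $\delta$ so small that, for $t>\delta$, (4.4) and (4.5) remain true when $\Delta$ is replaced by $\xi$ and the functions $f_\nu,g_\mu$ are evaluated at $t-\delta$.

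Choose $P_\nu$ attaining $f_\nu(t-\delta)$ for $\nu\ne\rho$. Then $e_\rho(\mathbf P;t)\le\xi$ by (4.4). If all other exponents are at most $\zeta$, we are done.

Otherwise $e_\mu>\zeta$ for some $\mu\ne\rho$. Move $P_\mu$ along the segment to a distribution attaining $g_\mu(t-\delta)$. This preserves $D_\mu(P_\mu)\le t-\delta$, and (4.5) gives $e_\mu\le\xi\le\zeta$ at the endpoint. Stop at a point where $e_\mu=\zeta$. There,
$$H(P_\mu)\ge X_\mu(P_\mu)-t+\delta=\zeta+\delta+\sum_{\nu\ne\mu}H(P_\nu).$$
Every $\nu\ne\mu$, including $\rho$, has $X_\nu(P_\nu)-t\le H(P_\nu)$. Hence
$$e_\nu\le H(P_\nu)-H(P_\mu)\le-\zeta-\delta\le\zeta.\qquad∎$$

*Proof of Theorem 1.3.* Rényi entropies are additive under $\otimes$. Lemma 4.1 and Theorem 3.2 therefore give
$$e^{N\Delta(\lambda)}\le\kappa(\lambda^{\otimes N})\le m(\lambda^{\otimes N}).$$
This proves part 1 and the lower bound on the limit.

Let $\xi>\Delta(\lambda)$, and take $\delta,\zeta$ from Lemma 4.2. We show that
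$$\kappa(\lambda^{\otimes N})\le e^{N(\zeta+o(1))}.\tag{4.6}$$

*Types.* The load does not depend on the order of the entries, so we index $(\lambda^{(\nu)})^{\otimes N}$ by words of length $N$. The *type* of a word is its empirical distribution. Put $L=(N+1)^{\max_\nu r_\nu}$. We use the standard facts [4, §11.1] that, in mode $\nu$:

- there are at most $L$ types;
- each word of type $P$ has weight $e^{-NX_\nu(P)}$;
- the class of words of type $P$ has between $L^{-1}e^{NH(P)}$ and $e^{NH(P)}$ elements.

The mass of this class thus lies between $L^{-1}e^{-ND_\nu(P)}$ and $e^{-ND_\nu(P)}$.

Call a type *rare* if its divergence $t=D_\nu(P)$ exceeds $\delta$. For each rare type of each mode, choose partners by Lemma 4.2 and round them to nearest types. The functions $H$ and $X_\nu$ are uniformly continuous. So for large $N$ the rounded partners have divergence at most $t-\delta/2$, and all exponents are at most $\zeta+o(1)$, uniformly over the rare types.

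*The coupling.* Process the rare types of all modes together, in order of decreasing divergence. At the turn of a type, place its remaining mass uniformly on the product of its class with the classes of its partners. Deduct that amount from the remaining masses of all $d$ classes involved.

A type of divergence $u$ serves as a partner only for types of divergence at least $u+\delta/2$. Hence it is charged only before its own turn, if it has one. For large $N$, the total charge is at most
$$dL\,e^{-N(u+\delta/2)}\le L^{-1}e^{-Nu}.$$
So no remaining mass ever becomes negative.

At the end, all rare types are exhausted and every mode has the same total mass left. Couple the remaining masses of the other types in any way, again spreading uniformly over products of classes. Since the weights are constant on classes, the result is a coupling of $\lambda^{\otimes N}$.

*Its load.* A placement on the types $\mathbf P$ has mass at most $e^{-Nt}$. Here $t$ is the divergence of the rare type being processed, and $t=0$ in the final stage. The placement contributes at most
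$$\frac{e^{-Nt}\,e^{NX_\mu(P_\mu)}}{\prod_{\nu\ne\mu}L^{-1}e^{NH(P_\nu)}}=L^{d-1}e^{Ne_\mu(\mathbf P;t)}$$
to any of the sums in direction $\mu$ in Definition 3.1. Both $L$ and the number of placements are polynomial in $N$, which proves (4.6).

*Conclusion.* If $\Delta(\lambda)<\log m$, choose $\xi<\log m$. Then also $\zeta<\log m$, since $-\delta/2<0\le\log m$. By (4.6), $2\cdot5^d\kappa(\lambda^{\otimes N})\le m^N$ for all large $N$, and Theorem 3.2 gives part 2.

In general, Theorem 3.2 gives $m(\lambda^{\otimes N})\le1+2\cdot5^d\kappa(\lambda^{\otimes N})$. The upper limit of $\frac1N\log m(\lambda^{\otimes N})$ is therefore at most $\max\{\xi,0\}$. Let $\xi\downarrow\Delta(\lambda)$. ∎

### 4.3 Irredundancy of the inequalities

We refer to $H_\mu[s_\mu]\le\sum_{\nu\ne\mu}H_\nu[s_\nu]$ as the inequality $(\mu,s)$.

**Proposition 4.3** (Irredundancy). *Let $d\ge3$, let $(\mu,s^*)$ be admissible and let $0<\varepsilon<1/2$. There is a tuple of spectra that violates the inequality $(\mu,s^*)$ and satisfies every admissible inequality $(\mu',s)$ with $\mu'\ne\mu$ or $\|s-s^*\|_\infty\ge2\varepsilon$.*

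*Proof.* Take a *kink* $c\in(-\infty,-1)\cup(0,\infty)$, a *slope* $D>0$ and a *level* $a>D|c|$. For large $\beta$, consider the sorted concatenation
$$x=(1-e^{-D\beta})\,u_{\lceil e^{a\beta}\rceil}\ \oplus\ e^{-D\beta}\,u_{\lceil e^{(a+Dc)\beta}\rceil}.$$
Comparing the two terms of $\sum_kx_k^\alpha$ shows that, as $\beta\to\infty$,
$$\frac{H_\alpha(x)}\beta\to a+D\,\eta_c(s),\qquad\eta_c(s)=\begin{cases}c-s,&s\text{ between }0\text{ and }c,\\0,&\text{otherwise.}\end{cases}$$
The convergence holds on all of $\alpha\in[0,\infty]$, with limit $a$ at $\alpha=1$. It is uniform, because $H_\alpha$ is monotone in $\alpha$ and the limit is continuous.

Define $\rho$ for $(\mu,s^*)$ as in the proof of Lemma 4.1, and choose the parameters as follows.

- Each mode $\nu\ne\rho$ has slope $2$ and kink $s^*_\nu$.
- Mode $\rho$ has slope $1$ and kink $s_\rho^*+\operatorname{sign}(s^*_\rho)$.
- The modes $\nu\ne\mu$ have a common large level $a$, and mode $\mu$ has level $(d-1)a-1+\varepsilon$.

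Let $\Gamma(\mu',s)$ be the limit of the left side minus the right side of the inequality $(\mu',s)$, divided by $\beta$. If $\mu'\ne\mu$, then $\Gamma=-(2d-4)a+O(1)$ uniformly in $s$, which is at most $-1$ for large $a$.

If $\mu'=\mu$, the levels contribute $\varepsilon-1$, and the $\eta$-term of each mode $\nu\ne\rho$ contributes a nonpositive amount. So $\Gamma\le\varepsilon-1$ whenever the $\eta$-term of $\rho$ vanishes. Otherwise $s$ has the same sign pattern as $s^*$, and the relation $s_\mu=\sum_{\nu\ne\mu}s_\nu$ gives
$$\Gamma(\mu,s)=\varepsilon-\sum_{\nu\ne\rho}|s_\nu-s_\nu^*|\le\varepsilon-\|s-s^*\|_\infty.$$
Thus $\Gamma(\mu,s^*)=\varepsilon$, while $\Gamma\le-\varepsilon$ for all inequalities that are to be satisfied. By uniform convergence, any sufficiently large $\beta$ works. ∎

## 5 Catalysis in the tensor train format

A pair $(x,y)$ is feasible for $m$ exactly when there are matrices $B_1,\dots,B_m$ with
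$$\sum_jB_jB_j^H=\operatorname{diag}(x),\qquad\sum_jB_j^HB_j=\operatorname{diag}(y).$$
Replacing $B_j$ by $B_j\otimes\operatorname{diag}(z)^{1/2}$ shows that $(x\otimes z,y\otimes z)$ is then feasible for $m$ as well. Block diagonal matrices show that weighted concatenations of pairs feasible for $m$ are again feasible for $m$.

Theorem 1.3 provides a single mode of size $m^N$. The TT decomposition splits it into $N$ modes of size $m$, and the intermediate singular values supply the catalyst.

*Proof of Theorem 1.4.* By additivity, $\Delta(x\otimes\omega,y\otimes\omega)=\Delta(x,y)$. So the second statement follows from Theorem 1.3.

Let $\Delta(x,y)<\log m$. Choose $N$ and a real tensor realizing $(x^{\otimes N},y^{\otimes N})$ for $m^N$. Split its free mode into $N$ modes of size $m$, and place them on a path between the two prescribed modes. Let
$$\pi_0=x^{\otimes N},\quad\pi_1,\ \dots,\ \pi_{N-1},\quad\pi_N=y^{\otimes N}$$
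be the spectra on the edges of this path. By Lemma 2.1, each pair $(\pi_{k-1},\pi_k)$ is feasible for $m$. Put
$$\omega=\frac1N\bigoplus_{k=0}^{N-1}x^{\otimes k}\otimes y^{\otimes(N-1-k)}\otimes\pi_k,\qquad z_k=x^{\otimes k}\otimes y^{\otimes(N-k)}.$$
Since $z_0\otimes\pi_0=z_N\otimes\pi_N$, we have
$$x\otimes\omega=\frac1N\bigoplus_{k=1}^Nz_k\otimes\pi_{k-1},\qquad y\otimes\omega=\frac1N\bigoplus_{k=0}^{N-1}z_k\otimes\pi_k=\frac1N\bigoplus_{k=1}^Nz_k\otimes\pi_k.$$
By the two operations above, this pair is feasible for $m$. ∎

**Corollary 5.1** (Catalytic TT feasibility). *Let $\lambda^{(1)},\dots,\lambda^{(d-1)}$ be spectra and let $n\in\mathbb N^d$ satisfy $r_1\le n_1$ and $r_{d-1}\le n_d$. Suppose that*
$$\sup_\alpha\big|H_\alpha(\lambda^{(\mu-1)})-H_\alpha(\lambda^{(\mu)})\big|<\log n_\mu,\qquad\mu=2,\dots,d-1.$$
*Then there is a spectrum $\omega$, of some length $c$, such that the $\lambda^{(\mu)}\otimes\omega$ are the squared TT singular values of a real tensor of size $cn_1\times n_2\times\dots\times n_{d-1}\times cn_d$. Conversely, the existence of such an $\omega$ implies the non-strict inequalities.*

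*Proof.* Let $\omega$ be the product of the catalysts that Theorem 1.4 provides for the neighboring pairs, and apply Lemma 2.1. The converse follows from the same two results. ∎

**Example 5.2.** If $x$ has length at most $3$ and $(x,y)$ is feasible for $2$, then $x_2+x_3\le y_1+y_2+y_3+y_6$, with missing entries read as zero; see [5] and [13, §5.1]. The pair $(u_3,u_5)$ violates this, since $2/3>3/5$. Its defect, however, is $\log(5/3)<\log2$, so a catalyst makes it feasible for $2$.

## 6 Conclusions and outlook

Under high Kronecker powers, and apart from the case of equality, the Schubert calculus conditions for the singular values of tree tensors reduce to the Rényi entropy inequalities of Definition 1.2. In the TT format, one catalyst has the same effect on a single copy. Both results rest on Theorem 3.2, by which a coupling of small load guarantees that every local minimizer of a quartic least squares problem is an exact realization.

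The boundary case $\Delta=\log m$ remains open, as does the extension to infinite spectra. We have also not given explicit bounds on the power $N$ or on the length of the catalyst.
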